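# On the Minimax Loss of Online Learning for Smooth Functions of Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a smooth function on $[0,1]^d$ at adversarially chosen points, where the loss is the sum of the $p$-th powers of the errors. Geneson and Zhou showed that for Lipschitz functions the minimax loss is finite if $p>d$ and infinite if $p<d$. This left open the critical exponent $p=d$, and the threshold for their larger classes $\mathcal F_{q,d}$, in which derivatives along axis-parallel lines are bounded in $L^q$. We determine the order of the minimax loss over $T$ rounds for all $p>0$, $1<q\le\infty$ and $d\ge2$. For Lipschitz functions and $p=d$, it is of order $\log\log T$ in the plane and is bounded in every dimension $d\ge3$, although the entropy integral diverges. The optimal learner interpolates the data with minimum energy and needs neither $p$ nor $T$. We also find the critical loss for Sobolev classes of higher order, and show that the finite bounds are stable under arbitrary label noise.

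## 1 Introduction

We are concerned with the mistake-bound model of online regression. A target $f$ belongs to a known class $\mathcal F$ of real functions on $Q=[0,1]^d$. In round $t=0,1,\dots,T$ an adversary selects $x_t\in Q$, the learner predicts $\hat y_t$, and the label $y_t=f(x_t)$ is revealed. For $p>0$, the minimax loss is
$$
\operatorname{opt}_p(\mathcal F,T)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F}\ \sup_{x_0,\dots,x_T}\ \sum_{t=1}^T|\hat y_t-y_t|^p .
$$
As is customary, round $0$ is free. We write $\operatorname{opt}_p(\mathcal F)$ when $T=\infty$. This is the real-valued analogue of the optimal mistake bound, and the first question about a class is for which $p$ it is finite.

In one variable, the standard class consists of the absolutely continuous functions with $\|f'\|_{L^q}\le1$. It was studied by Faber and Mycielski [7] for $q=2$ and by Kimber and Long [12] in general. Long [14] proved that the loss has order $\sqrt{\log T}$ for $p=1$ and $q\ge2$. Xie [18] completed the proof that it is finite precisely when $p,q>1$. See [8] for unbounded domains.

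In several variables, Geneson and Zhou [9] introduced the class $\mathcal F_{q,d}$ of functions whose restriction to every axis-parallel line lies in the one-dimensional class. Thus $\mathcal F_{\infty,d}$ is a Lipschitz ball. They proved that $\operatorname{opt}_p(\mathcal F_{\infty,d})$ is finite for $p>d$, and that the loss has order $T^{1-p/d}$ for $p<d$. The case $p=d$ and the threshold for finite $q$ remained open.

For general classes, Attias et al. [1] characterised the minimax loss by a scaled Littlestone dimension. Doron-Arad, Mehalel and Mossel [6] bounded this dimension by an entropy integral, which for Lipschitz functions converges exactly when $p>d$.

Two obstacles arise at the critical exponent.

1. An adversary can extract a constant loss from any single length scale. Entropy and nearest neighbour arguments [6, 9, 13] add up these contributions and give $\log T$. A better bound has to show that the scales compete for a common budget.
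2. In one variable the Dirichlet energy is such a budget [12], but for $d\ge2$ it does not control point values. The norm of $W^{1,q}$ controls them for $q>d$, but its convexity of power type $q$ only yields a bound on the $q$-th powers of the errors.

We use an interpolant of minimum energy, with an energy adapted to the class. A descent property bounds the total energy of the updates (Lemma 3.1), and interpolation inequalities convert energy into pointwise error (Lemma 2.5). For $d\ge2$ and $1<q\le\infty$, let $q^*=q/(q-1)$, with $\infty^*=1$, and set
$$
p_c=\max\{d,\ (d-1)q^*\}.
$$
Theorems 3.2 and 3.7 show that $\operatorname{opt}_p(\mathcal F_{q,d},T)$ has the following order, which we denote by $\Phi(T)$.

| | $p<p_c$ | $p=p_c$ | $p>p_c$ |
|---|---|---|---|
| $1<q<d$ | $T^{1-p/p_c}$ | $1$ | $1$ |
| $q=d$ | $T^{1-p/d}(\log T)^{p(d-1)/d}$ | $(\log T)^{d-1}$ | $1$ |
| $q>d=2$ | $T^{1-p/2}$ | $\log\log T$ | $1$ |
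| $q>d\ge3$ | $T^{1-p/d}$ | $1$ | $1$ |

Together with [14], this shows that the critical loss for Lipschitz functions has order $\sqrt{\log T}$, $\log\log T$ and $1$ in dimensions $1$, $2$ and $d\ge3$, respectively. Theorem 3.9 extends this trichotomy to Sobolev classes of any integer order. Theorem 4.1 removes the assumption that the labels are exact.

The closest recent work is [6]. In the version known to us, its dichotomy for Lipschitz regression places $p=d$ on the infinite side. Our results agree with this for $d\le2$, but show that the endpoint is finite for $d\ge3$. Remark 3.3 gives a short independent verification of this point.

Section 2 introduces the energies and proves the pointwise estimates. Section 3 treats exact labels, and Section 4 noisy labels. Two auxiliary lemmas are proved in the appendix.

We write $|x|$ for the maximum norm on $\mathbb R^d$. Cubes are closed and axis-parallel, $|S|$ is the volume of $S$, and $z_*$ is the centre of $Q$. We set $\operatorname{osc}u=\max_Qu-\min_Qu$ and $|\nabla^ku|=\sum_{|\alpha|=k}|D^\alpha u|$. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,k,p,q$. We assume $T\ge16$, and read $r\log^a(2+v/r)$ as $0$ when $r=0$.

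## 2 Preliminaries on Sobolev spaces

### 2.1 Function classes and energies

**Definition 2.1.** For $d\ge2$ and $1<q\le\infty$, the class $\mathcal F_{q,d}$ consists of all $f:Q\to\mathbb R$ that are absolutely continuous on every axis-parallel line and satisfy $N_i(f,z)\le1$ for all $i$ and all $z\in[0,1]^{d-1}$. Here $N_i(f,z)$ is the $L^q(0,1)$ norm of $\partial_if$ on the line in direction $i$ whose other coordinates are $z$.

For integers $d,k\ge1$ and $2\le q\le\infty$ with $q>d/k$, the class $\mathcal W^k_{q,d}$ consists of all continuous $f$ with weak derivatives satisfying $\|D^\alpha f\|_{L^q(Q)}\le1$ for $|\alpha|\le k$.

By Hölder's inequality, each $f\in\mathcal F_{q,d}$ satisfies
$$
|f(x)-f(y)|\le d\,|x-y|^{1/q^*}. \tag{2.1}
$$
It also belongs to $W^{1,q}(Q)$, being absolutely continuous on lines with partial derivatives in $L^q(Q)$.

Both classes shrink as $q$ grows, and all our bounds are the same for $q=d+1$ and $q=\infty$. For $q=\infty$ we therefore use the learner for $q=d+1$, and we assume $q<\infty$ in all upper bounds.

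**Definition 2.2 (Energy).** We attach an energy $R$ to each class.

(a) For $\mathcal F_{q,d}$ with $q\le d$, let $\nu=\max\{2,q\}$ and
$$R(g)=\sum_{i=1}^d\int_{[0,1]^{d-1}}N_i(g,z)^\nu\,dz .$$

(b) For $\mathcal F_{q,d}$ with $q>d$, let
$$R(g)=\sum_{|\alpha|=1}\int_Q\big(|D^\alpha g|^2+|D^\alpha g|^q\big)\,dx .$$

(c) For $\mathcal W^k_{q,d}$, use the expression in (b), summed over $|\alpha|\le k$.

In cases (a) and (b) we put $k=1$.

**Lemma 2.3.** *Let $\mathcal F$ be one of these classes. It is convex, and each set $\{g\in\mathcal F:|g(x_0)|\le M\}$ is compact in $C(Q)$. The energy is bounded on $\mathcal F-\mathcal F=2\mathcal F$ and lower semicontinuous on $\mathcal F$ under uniform convergence. Moreover, there is $\kappa>0$ such that*
$$
R(f)+R(g)-2R\big(\tfrac{f+g}2\big)\ge\kappa R(f-g),\qquad f,g\in\mathcal F. \tag{2.2}
$$

*Proof.* Convexity, symmetry and the bound on $R$ are immediate. For exponents in $(1,\infty)$, the Lebesgue norm of a derivative is lower semicontinuous under uniform convergence, by weak compactness. This holds on $Q$ and on each line. Hence $\mathcal F$ is closed and $R$ is lower semicontinuous, using Fatou's lemma in case (a). Compactness follows from (2.1) and the Arzelà–Ascoli theorem, or from the compact embedding $W^{k,q}(Q)\subset C(Q)$.

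For (2.2), apply the following standard inequalities [3] to each term of $R$:
$$
\|a\|_s^s+\|b\|_s^s-2\big\|\tfrac{a+b}2\big\|_s^s\ge2^{1-s}\|a-b\|_s^s\qquad(2\le s<\infty),
$$
$$
\|a\|_s^2+\|b\|_s^2-2\big\|\tfrac{a+b}2\big\|_s^2\ge\tfrac{s-1}2\|a-b\|_s^2\qquad(1<s\le2).\qquad\square
$$

### 2.2 Pointwise estimates

We recall the classical remainder estimate for averaged Taylor polynomials.

**Lemma 2.4** ([4, Sections 4.1–4.2]). *For every cube $S$ and continuous $u\in W^{k,1}(S)$, there is a polynomial $P_Su$ of degree less than $k$ such that*
$$
\|P_Su\|_{L^\infty(S)}\lesssim\frac1{|S|}\int_S|u|,\qquad
\|u-P_Su\|_{L^\infty(S)}\lesssim\sup_{x\in S}\int_S\frac{|\nabla^ku(y)|}{|x-y|^{d-k}}\,dy .
$$

For $k=1$ the polynomial is constant, so $\operatorname{osc}u\le2\|u-P_Qu\|_\infty$.

The next lemma bounds the height of a difference of two admissible functions by its energy. The proof splits the last integral as in Hedberg [10]. Parts (ii) and (iv) are logarithmic inequalities of Brezis–Wainger type [5].

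**Lemma 2.5.** *Let $u\in\mathcal F-\mathcal F$ and $r=R(u)$.*

(i) *In case (a) with $q<d$, we have $(\operatorname{osc}u)^{(d-1)q^*}\lesssim r$.*

(ii) *In case (a) with $q=d$, we have $(\operatorname{osc}u)^d\lesssim r\log^{d-1}(2+1/r)$.*

(iii) *In cases (b) and (c) with $d>2k$, we have $\|u-P_Qu\|_\infty^{d/k}\lesssim r$.*

(iv) *In cases (b) and (c) with $d=2k$, every cube $S\subset Q$ satisfies*
$$\|u-P_Su\|_{L^\infty(S)}^2\lesssim r\log(2+|S|/r).$$

*Proof.* If $r=0$, then $\nabla^ku=0$ and the claims are trivial. Let $r>0$, take $S=Q$ in (i)–(iii), and fix $x\in S$. Put
$$
B_s=\{y\in Q:|y-x|\le s\},\qquad \omega(s)=s^{k-d}\int_{B_s}|\nabla^ku| .
$$
For $\rho>0$, split the last integral in Lemma 2.4 into the part $I_1$ over $|y-x|\le\rho$ and the remainder $I_2$. Decomposing into dyadic shells gives
$$
I_1\lesssim\sum_{j\le0}\omega(2^j\rho),\qquad I_2\lesssim\sum_{j\ge1}\omega(2^j\rho). \tag{2.3}
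$$

For (i) and (ii), choose $\rho=r^{1/(d-1)}$. The lines in direction $i$ that meet $B_s$ form a set $Z_i$ of measure at most $(2s)^{d-1}$. Hölder's inequality on each line gives
$$
\int_{B_s}|\partial_iu|\le(2s)^{1/q^*}\int_{Z_i}N_i(u,z)\,dz .
$$
Using either $N_i(u,z)\le2$ or Hölder's inequality in $z$, we obtain
$$
\omega(s)\lesssim s^{1/q^*}\min\big\{1,(\rho/s)^{(d-1)/\nu}\big\}.
$$
Hence $I_1\lesssim\rho^{1/q^*}$.

Suppose $q<d$. Then $(d-1)/\nu>1/q^*$: for $q\ge2$ this reads $d-1>q-1$, and for $q<2$ we have $(d-1)/2\ge1/2>1/q^*$. The second series in (2.3) is therefore also geometric, and $I_2\lesssim\rho^{1/q^*}$. This proves (i).

If $q=d$, then $\rho^{1/q^*}=r^{1/d}$ and $r=\sum_i\|\partial_iu\|_d^d$. Part (ii) follows from Hölder's inequality:
$$
I_2\lesssim r^{1/d}\Big(\int_{\rho<|z|\le1}|z|^{-d}dz\Big)^{(d-1)/d}\lesssim r^{1/d}\log^{(d-1)/d}(2+1/r).
$$

For (iii) and (iv), choose $\rho=r^{1/d}$. Hölder's inequality with exponents $q$ and $2$ gives
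$$
\omega(s)\lesssim s^k\min\big\{(\rho/s)^{d/q},(\rho/s)^{d/2}\big\}.
$$
Since $k>d/q$, we have $I_1\lesssim\rho^k$. If $k<d/2$, then also $I_2\lesssim\rho^k$, proving (iii).

If $k=d/2$, then $\rho^{2k}=r$. With $h$ the side of $S$, the Cauchy–Schwarz inequality gives
$$
I_2^2\lesssim r\int_{\rho<|z|\le h}|z|^{-d}dz\lesssim r\log(2+|S|/r).\qquad\square
$$

## 3 Loss analysis for exact labels

For $t\ge1$, the *minimum energy learner* predicts $\hat y_t=g_t(x_t)$, where
$$
g_t\in\operatorname*{argmin}_{g\in V_t}R(g),\qquad V_t=\{g\in\mathcal F:g(x_s)=y_s\text{ for all }s<t\}. \tag{3.1}
$$
The minimiser exists by Lemma 2.3. We write
$$
u_t=g_{t+1}-g_t,\qquad r_t=R(u_t),\qquad e_t=|\hat y_t-y_t| .
$$
Then $u_t(x_s)=0$ for $s<t$, and $e_t=|u_t(x_t)|\le\operatorname{osc}u_t$.

### 3.1 Upper bounds for minimum energy interpolation

The analysis starts from a descent property. Telescoping inequalities of this kind were used for the one-dimensional Dirichlet energy in [7, 12], and for the residuals of gradient iterations in Banach spaces that are convex of power type in [11].

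**Lemma 3.1.** *For every target $f\in\mathcal F$ and every sequence of points,*
$$\sum_{t\ge1}r_t\le R(f)/\kappa\lesssim1 .$$

*Proof.* The midpoint of $g_t$ and $g_{t+1}$ lies in $V_t$, so its energy is at least $R(g_t)$. By (2.2), $R(g_{t+1})-R(g_t)\ge\kappa r_t$. Now sum over $t$ and use $0\le R(g_t)\le R(f)$. $\square$

We also need an elementary inequality. If $a_t,v_t\ge0$ and $V=\sum_tv_t<\infty$, then
$$
\sum_ta_t\log(2+v_t/a_t)\le1+\log(2+V)\sum_ta_t. \tag{3.2}
$$
Indeed, for $a_t,V>0$ we have $2+v_t/a_t\le(2+V)(1+v_t/(a_tV))$. Thus the $t$-th term is at most $a_t\log(2+V)+v_t/V$. The remaining cases are trivial.

**Theorem 3.2.** *Let $d\ge2$ and $1<q\le\infty$. For every target in $\mathcal F_{q,d}$, every sequence of points and every $p>0$, the learner (3.1) satisfies*
$$\sum_{t=1}^Te_t^p\lesssim\Phi(T).$$

*Proof.* *Case $q<d$ or $q>d\ge3$.* Lemma 2.5(i) or (iii) gives $e_t^{p_c}\lesssim r_t$. Hence $\sum_te_t^{p_c}\lesssim1$ by Lemma 3.1. This implies the claim for $p\ge p_c$, and Hölder's inequality gives it for $p<p_c$.

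*Case $q=d$.* Lemma 2.5(ii) gives $e_t^d\lesssim r_t\log^{d-1}(2+1/r_t)$. Since $r_t\lesssim1$, it follows that $e_t^p\lesssim r_t$ for $p>d$.

For $p=d$, use $2+1/r\le(2+T)(2+1/(Tr))$ and $s\log^{d-1}(2+1/s)\lesssim1+s$ to obtain
$$e_t^d\lesssim r_t\log^{d-1}T+1/T .$$
Hence $\sum_{t\le T}e_t^d\lesssim\log^{d-1}T$. Hölder's inequality again covers $p<d$.

*Case $q>d=2$.* Let $h_t=\min_{s<t}|x_t-x_s|$. If $h_t=0$, then $e_t=0$. Otherwise some square $S\subset Q$ of side $h_t$ contains both $x_t$ and an earlier point, at which $u_t$ vanishes. As $P_Su_t$ is constant, Lemma 2.5(iv) yields
$$
e_t^2\lesssim r_t\log(2+h_t^2/r_t). \tag{3.3}
$$
For $0<h\le1$, the points with $h_t\ge h$ are pairwise at distance at least $h$, so there are at most $4h^{-2}$ of them. The $n$-th largest $h_t$ is thus at most $2n^{-1/2}$, and $\sum_{t\le T}h_t^2\lesssim\log T$. By (3.2), (3.3) and Lemma 3.1,
$$\sum_{t\le T}e_t^2\lesssim\log\log T .$$

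Finally, (3.3) implies $e_t^2\lesssim r_t+h_t^2$. Therefore
$$
\sum_{t\le T}e_t^p\lesssim\sum_{t\le T}r_t^{p/2}+\sum_{n\le T}n^{-p/2},
$$
which is $O(T^{1-p/2})$ for $p<2$ and $O(1)$ for $p>2$. $\square$

**Remark 3.3.** Finiteness for Lipschitz functions at $p=d\ge3$ can be checked directly. Subtract $y_0$ from all labels, and minimise $\|g\|_{H^1}^2$ over the consistent functions in $\mathcal F_{\infty,d}$. As in Lemma 3.1, $\sum_t\|u_t\|_{H^1}^2\lesssim1$. Since $u_t$ is $2d$-Lipschitz and $e_t\le2d$, we have $|u_t|\ge e_t/2$ on a set of volume at least $ce_t^d$. The embedding $H^1(Q)\subset L^{2d/(d-2)}(Q)$ gives
$$\|u_t\|_{H^1}^2\gtrsim e_t^2\,(e_t^d)^{(d-2)/d}=e_t^d .$$

### 3.2 Matching lower bounds

All our adversaries fix the points in advance and draw the target at random. The lower bounds therefore also hold for the expected loss of randomised learners.

**Lemma 3.4.** *Fix $x_0=0$ and $x_1,\dots,x_N\in Q$ with $N\le T$, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. Suppose that $f_\varepsilon\in\mathcal F$, $f_\varepsilon(0)=0$ and $f_\varepsilon(x_t)=\mu_t+\varepsilon_ta_t$, where $\mu_t\in\mathbb R$ and $a_t\ge0$ depend only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Then*
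$$\operatorname{opt}_p(\mathcal F,T)\ge\tfrac12\,\mathbb E\sum_{t=1}^Na_t^p .$$

*Proof.* The earlier labels, and hence $\hat y_t$, are determined by the earlier signs. At least one of the two equally likely labels $\mu_t\pm a_t$ is at distance at least $a_t$ from $\hat y_t$. $\square$

The functions $\pm x^{(1)}$, where $x^{(1)}$ is the first coordinate, show that $\operatorname{opt}_p(\mathcal F,T)\ge1/2$ for all our classes. We may thus assume that $T$ is large.

The next lemma adds random bumps at successive scales, except where the derivatives have become large. The principle goes back to the one-dimensional adversaries of [12, 14]. We leave the shape of the bump free, since the rate $\log\log T$ requires a truncated logarithm of the kind used by Moser [15]. Write
$$[u](x)=\Big(\sum_{|\alpha|\le k}|D^\alpha u(x)|^2\Big)^{1/2}.$$

**Lemma 3.5.** *Let $\mathcal F$ contain every smooth $f$ with $\sup[f]\le1$. Let $K\ge2$ be even, let $L\ge1$ be an integer, and let $\psi\in C_c^\infty((0,1)^d)$ be nonnegative with*
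$$
\sup[\psi]\le\frac12,\qquad\sum_{i=1}^d\sup[\partial_i\psi]\le\frac K8,\qquad\int_Q[\psi]^2\le\frac1{32L}.
$$
*Then $\operatorname{opt}_{d/k}(\mathcal F,T)\ge\frac14L\,\psi(z_*)^{d/k}$ whenever $T\ge K^{dL}$.*

*Proof.* At level $j=0,\dots,L-1$, divide $Q$ into cells of side $K^{-j}$. To a cell $S$ with lower corner $z_S$, attach an independent sign $\varepsilon_S$ and the bump
$$\psi_S(x)=K^{-jk}\psi\big(K^j(x-z_S)\big).$$
Start with $f_0=0$. Call a cell $S$ of level $j$ *active* if $\sup_S[f_j]\le1/2$, and set
$$
f_{j+1}=f_j+\sum_{S\text{ active at level }j}\varepsilon_S\psi_S .
$$
Bumps of one level have disjoint supports, and $[\psi_S](x)\le[\psi](K^j(x-z_S))\le1/2$. By induction, $\sup[f_j]\le1$. Hence the target $f_L$ belongs to $\mathcal F$.

The signs at level $j$ are independent of $f_j$, so the cross terms vanish in expectation and
$$
\mathbb E\int_Q[f_j]^2\le j\int_Q[\psi]^2\le\frac1{32}.
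$$
Moreover,
$$\sum_i\sup[\partial_if_j]\le\frac K8\sum_{l<j}K^l\le\frac{K^j}4 .$$
Thus $[f_j]$ varies by at most $1/4$ on a cell of level $j$, and it is at least $1/4$ throughout every inactive cell. By Markov's inequality, the active cells of each level have expected total volume at least $1/2$.

Query the centres of all cells, level by level. There are at most $K^{dL}$ of them. Since $K$ is even, the centre $x$ of a cell $S$ of level $j$ is a vertex of every finer grid, so all finer bumps vanish at $x$. Therefore
$$
f_L(x)=f_j(x)+\varepsilon_S\,\mathbf 1_{\{S\text{ active}\}}K^{-jk}\psi(z_*).
$$
As $(K^{-jk})^{d/k}=|S|$, Lemma 3.4 gives the claim. $\square$

**Lemma 3.6.** *For $\mathcal F$ as in Lemma 3.5,*
$$
\operatorname{opt}_{d/k}(\mathcal F,T)\gtrsim
\begin{cases}(\log T)^{1-d/(2k)},&d<2k,\\ \log\log T,&d=2k.\end{cases}
$$

*Proof.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|z|\le1/8$ and $0$ for $|z|\ge1/4$. Below, $c_0>0$ is a sufficiently small constant.

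If $d<2k$, take $K=2$, $L=\lfloor d^{-1}\log_2T\rfloor$ and $\psi=c_0L^{-1/2}\chi(\cdot-z_*)$. Lemma 3.5 applies and gives the lower bound $cL^{1-d/(2k)}$.

If $d=2k$, take an integer $m\ge1$ and put
$$
\psi(x)=b\sum_{l=0}^{m-1}\chi\big(2^l(x-z_*)\big),\qquad b=c_02^{-km},\qquad K=2^m .
$$
Then $\sup\psi=\psi(z_*)=bm\le c_0$ and $\|\psi\|_2\lesssim b$. Derivatives of positive order of the summands are nonzero on disjoint shells. Hence
$$
\|D^\alpha\psi\|_\infty\lesssim b2^{m|\alpha|}\qquad(1\le|\alpha|\le k+1),
$$
$$
\|D^\alpha\psi\|_2^2\lesssim b^2\sum_{l<m}2^{l(2|\alpha|-d)}\le b^2m\qquad(1\le|\alpha|\le k).
$$
The first two conditions of Lemma 3.5 follow for small $c_0$. Also $\int[\psi]^2\le C_1b^2m$, with $C_1$ independent of $c_0$ and $m$.

Choose $L=\lfloor(32C_1b^2m)^{-1}\rfloor$, which is at least $1$ for small $c_0$. Then the third condition holds, and
$$
L\psi(z_*)^2\ge\frac m{64C_1},\qquad K^{dL}=2^{dmL}\le\exp(C4^{km}). \tag{3.4}
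$$
The largest $m$ with $\exp(C4^{km})\le T$ is of order $\log\log T$. $\square$

**Theorem 3.7.** *For all $d\ge2$, $1<q\le\infty$ and $p>0$,*
$$\operatorname{opt}_p(\mathcal F_{q,d},T)\asymp\Phi(T).$$
*In particular, $\operatorname{opt}_p(\mathcal F_{q,d})$ is finite for $p>p_c$ and infinite for $p<p_c$. At $p=p_c$ it is finite if and only if $q<d$ or $q>d\ge3$.*

*Proof.* The learner in Theorem 3.2 does not depend on $T$, so it suffices to prove the lower bounds for the unbounded entries of the table. The entry $\log\log T$ follows from Lemma 3.6 with $k=1$.

For the others, divide $Q$ into cells of side $1/n$, indexed by $i\in\{0,\dots,n-1\}^d$, and let $\sigma(i)=(i_1+\dots+i_d)\bmod n$. We place bumps of height $a$, vanishing on cell boundaries, in $N\le T$ cells, and query their peaks. If every signed sum of the bumps lies in $\mathcal F_{q,d}$, Lemma 3.4 gives a loss of at least $Na^p/2$. We always take the largest admissible $n$, so that $N\asymp T$. Let $\tau(z)=(\frac12-|z-z_*|)_+$.

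*Case $q>d$.* Place $n^{-1}\tau(nx-i)$ in every cell. All signed sums lie in $\mathcal F_{\infty,d}$. Here $N=n^d$ and $a=1/(2n)$, which gives $T^{1-p/d}$, as in [9].

*Case $q<d$.* Place $n^{-1/q^*}\tau(nx-i)$ in the $N=n^{d-1}$ cells with $\sigma(i)=0$. An axis-parallel line meets the interior of at most one such cell. Along the line, the derivative is bounded by $n^{1/q}$ on an interval of length $1/n$ and vanishes elsewhere, so its $L^q$ norm is at most $1$. With $a=n^{-1/q^*}/2$, we obtain $T^{1-p/p_c}$.

*Case $q=d$.* Let $n=M^d$ with an integer $M\ge2$. Enumerate the grid
$$\big\{\tfrac14+\tfrac j{2M}:0\le j<M\big\}^d$$
as $v_0,\dots,v_{n-1}$. Let $\varphi(z)$ be $\log(1/(4|z|))$ truncated to the interval $[0,\log M]$, and place $b\,\varphi(nx-i-v_{\sigma(i)})$ in cell $i$.

By symmetry, it is enough to consider lines in direction $1$. Write $z=(z_1,z')$. Then $|\partial_1\varphi|\le1/|z_1|$, and $\partial_1\varphi=0$ when $|z_1|<\max\{|z'|,1/(4M)\}$. Consequently,
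$$
\int_{\mathbb R}|\partial_1\varphi(z_1,z')|^d\,dz_1\lesssim\max\{|z'|,1/M\}^{1-d}.
$$
A line runs through a row of $n$ cells with the same transverse offset $z'$ in each, and every $v_j$ occurs exactly once in that row. For $l\ge0$, at most $CM2^{l(d-1)}$ indices $j$ satisfy $|z'-v_j'|\le2^l/M$. Summing over $O(\log M)$ dyadic ranges gives
$$
\sum_j\max\{|z'-v_j'|,1/M\}^{1-d}\lesssim M^d\log M=n\log M .
$$
Rescaling to the cells contributes a factor $n^{d-1}$. Hence every signed sum $f$ satisfies $N_1(f,\cdot)^d\lesssim b^dn^d\log M$, and we may take $b=cn^{-1}(\log M)^{-1/d}$.

Now $N=n^d$, $a=b\log M$ and $\log M\asymp\log T$. It follows that $Na^p\asymp T^{1-p/d}(\log T)^{p(d-1)/d}$. $\square$

**Remark 3.8.** The order of the metric entropy does not decide the critical case. Let $d\ge3$ and normalise by $f(0)=0$. The Lipschitz ball on $Q$ and the Hölder ball of exponent $1/d$ on $[0,1]$ both have uniform entropy of order $\epsilon^{-d}$. The first has finite loss at $p=d$.

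For the second, put a tent of height $\pm c2^{-j/d}$ on every dyadic interval of length $2^{-j}$, for $j<L$. Every such sum is admissible, because
$$\sum_j\min\{2^{-j/d},\,2^{j(1-1/d)}|x-y|\}\lesssim|x-y|^{1/d}.$$
Querying the midpoints level by level and applying Lemma 3.4 gives a loss of at least $c\log T$.

### 3.3 Loss analysis for higher-order Sobolev classes

For smoothness of order $k$, we consider the critical exponent $p=d/k$. The rate depends on how it compares with $2$.

**Theorem 3.9.** *Let $d,k\ge1$, $2\le q\le\infty$ and $q>d/k$. Then*
$$
\operatorname{opt}_{d/k}(\mathcal W^k_{q,d},T)\asymp
\begin{cases}(\log T)^{1-d/(2k)},&d<2k,\\ \log\log T,&d=2k,\\ 1,&d>2k,\end{cases}
$$
*and the learner (3.1) attains these bounds.*

*Proof.* Lemma 3.6 gives the nonconstant lower bounds. For the upper bounds, put $p=d/k$. Note that $\|u_t\|_{H^k}^2\le r_t$ and $\|P_Qu_t\|_\infty\lesssim r_t^{1/2}$. The Sobolev embedding also gives $\|u_t\|_\infty\lesssim1$.

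*Case $d>2k$.* Lemma 2.5(iii) gives $e_t\lesssim r_t^{k/d}+r_t^{1/2}\lesssim r_t^{k/d}$. Apply Lemma 3.1.

*Case $d=2k$.* Take the cubes $S_t$ from Lemma A.1. We claim that
$$
e_t^2\lesssim T^{-2}+r_t\log(2+|S_t|/r_t).
$$
If $S_t=Q$, this follows from Lemma 2.5(iv) and the bound on $P_Qu_t$. Otherwise apply (A.1) to $P=P_{S_t}u_t$. We have $\|P\|_{L^\infty(S_t)}\lesssim1$, and $u_t$ vanishes at all earlier points. Hence
$$e_t\le|P(x_t)|+\|u_t-P\|_{L^\infty(S_t)}\lesssim T^{-1}+\|u_t-P\|_{L^\infty(S_t)},$$
and Lemma 2.5(iv) proves the claim. Since $\sum_t|S_t|\lesssim\log^2T$, inequality (3.2) and Lemma 3.1 give $\sum_{t\le T}e_t^2\lesssim\log\log T$.

*Case $d<2k$.* Discard the rounds with $r_t=0$, in which $e_t=0$, and put $\sigma_t=e_t/\sqrt{r_t}$. Apply Lemma A.2 to the functions $u_t/\sqrt{r_t}$ from the $n$ rounds with the largest $\sigma_t$, taken in chronological order. The $n$-th largest $\sigma_t$ is then $O(n^{1/2-1/p})$. By Hölder's inequality and Lemma 3.1,
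$$
\sum_{t\le T}e_t^p\le\Big(\sum_tr_t\Big)^{p/2}\Big(\sum_{t\le T}\sigma_t^{2p/(2-p)}\Big)^{1-p/2}\lesssim\Big(\sum_{n\le T}\frac1n\Big)^{1-p/2}.\qquad\square
$$

For $d=k=1$ this recovers the rate of Long [14]. The condition $q\ge2$ is automatic when $d\ge2k$. We do not treat Sobolev balls with $d/k<q<2$.

## 4 Stability property

Interpolation is no longer available when the labels contain errors. For arbitrary real labels $y_t$, we instead predict $\hat y_t=g_t(x_t)$ with
$$
g_t\in\operatorname*{argmin}_{g\in\mathcal F}J_t(g),\qquad J_t(g)=R(g)+\sum_{s=0}^{t-1}|g(x_s)-y_s|^p. \tag{4.1}
$$
The term $s=0$ bounds $g(x_0)$ on sublevel sets, so a minimiser exists by Lemma 2.3. This learner uses neither the horizon nor the noise level.

**Theorem 4.1.** *Let $d\ge2$, and let $p,q$ be such that $\operatorname{opt}_p(\mathcal F_{q,d})<\infty$. For every sequence $(x_t,y_t)\in Q\times\mathbb R$ and every $T$, the learner (4.1) satisfies*
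$$
\sum_{t=1}^T|\hat y_t-y_t|^p\lesssim1+\inf_{f\in\mathcal F_{q,d}}\sum_{t=0}^T|f(x_t)-y_t|^p .
$$

*Proof.* By Theorem 3.7, we have $p>2$ and $p\ge p_c$, with $p>p_c$ whenever Lemma 2.5(ii) or (iv) applies. Since $R$ is bounded on $\mathcal F-\mathcal F$, Lemma 2.5 gives $(\operatorname{osc}u)^p\lesssim R(u)$ there.

Apply (2.2) to the energy, the scalar form of the first inequality in its proof to the term $s=0$, and convexity to the other terms. For $f,g\in\mathcal F$, this yields
$$
J_t(f)+J_t(g)-2J_t\big(\tfrac{f+g}2\big)\ge\kappa R(f-g)+2^{1-p}|(f-g)(x_0)|^p\ge c\|f-g\|_\infty^p .
$$
Since $g_t$ minimises $J_t$, it follows that $J_t(g_{t+1})\ge J_t(g_t)+c\|g_{t+1}-g_t\|_\infty^p$. Thus
$$
J_{t+1}(g_{t+1})-J_t(g_t)\ge c|g_{t+1}(x_t)-\hat y_t|^p+|g_{t+1}(x_t)-y_t|^p\gtrsim|\hat y_t-y_t|^p .
$$
Sum over $t$, and use $J_1(g_1)\ge0$, $J_{T+1}(g_{T+1})\le J_{T+1}(f)$ and $R(f)\lesssim1$. $\square$

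**Remark 4.2.** For Lipschitz functions in dimension $d\ge3$, the critical loss therefore stays finite whenever the label errors belong to $\ell^d$. Both (3.1) and (4.1) are convex problems in a function space. We have not analysed their computational cost or optimised the dependence of the constants on $d$.

## A Technical results and proofs

### A.1 Polynomial extrapolation

The first lemma replaces the nearest neighbour distance in (3.3). Its proof uses the exchange argument for barycentric spanners [2].

**Lemma A.1.** *For any $x_0,\dots,x_T\in Q$, there are cubes $S_1,\dots,S_T\subset Q$ with $x_t\in S_t$ and $\sum_t|S_t|\lesssim\log^2T$ that have the following property. For each $t$, either $S_t=Q$, or every polynomial $P$ of degree less than $k$ satisfies*
$$
|P(x_t)|\lesssim T^{-1}\|P\|_{L^\infty(S_t)}+\max\{|P(x_s)|:s<t,\ x_s\in S_t\}, \tag{A.1}
$$
*where an empty maximum is zero.*

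*Proof.* Let $n$ be the number of monomials of degree less than $k$. For a dyadic cube $S$ and $x\in S$, let $v_S(x)\in[0,1]^n$ list these monomials in the coordinates that rescale $S$ to $Q$. Each cube keeps a basis $b_1,\dots,b_n$ of $\mathbb R^n$, initially $T^{-1}$ times the standard basis.

Put $J=\lceil\log_2T\rceil$. At time $t$, choose a nested chain of dyadic cubes of levels $0,\dots,J$ containing $x_t$. For each $S$ in the chain, write $v_S(x_t)=\sum_i\lambda_ib_i$. If some $|\lambda_i|>2$, replace one such $b_i$ by $v_S(x_t)$, and say that $S$ *changes*.

The absolute determinant of the basis starts at $T^{-n}$, more than doubles at each change, and is at most $n^{n/2}$ by Hadamard's inequality. Each cube therefore changes $O(\log T)$ times.

Suppose that a cube $S$ of the chain does not change at time $t$. Write $P=\langle\theta,v_S\rangle$, where $|\theta|\lesssim\|P\|_{L^\infty(S)}$ by equivalence of norms. Then $|P(x_t)|\le2\sum_i|\langle\theta,b_i\rangle|$. Each $b_i$ is either an initial vector or $v_S(x_s)$ for an earlier $x_s\in S$, so (A.1) holds for $S$.

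Let $S_t$ be the smallest unchanged cube of the chain, or $Q$ if all of them change. Either $S_t$ has level $J$, or a cube of volume at least $2^{-d}|S_t|$ changes at time $t$. The cubes of each level have total volume $1$, and hence
$$
\sum_t|S_t|\lesssim T2^{-Jd}+(J+1)\log T\lesssim\log^2T.\qquad\square
$$

### A.2 A determinant estimate

The second lemma is a bound on power functions of a type known in kernel interpolation [17]. We include a proof by the log-determinant method used for Gaussian processes [16].

**Lemma A.2.** *Let $d<2k$. Suppose that $v_1,\dots,v_n$ have $H^k(Q)$ norm at most $1$, and that $z_1,\dots,z_n\in Q$ satisfy $v_l(z_j)=0$ for $j<l$ and $|v_l(z_l)|\ge\sigma\ge0$. Then $\sigma\lesssim n^{1/2-k/d}$.*

*Proof.* Extend each $v_l$ to a $2\pi$-periodic function with $H^k$ norm $O(1)$. Its Fourier series converges absolutely and can be written as
$$
v_l(x)=\sum_{\xi\in\mathbb Z^d}A_{l\xi}(1+|\xi|)^{-k}e^{\mathrm i\xi\cdot x},\qquad\sum_\xi|A_{l\xi}|^2\le C .
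$$
Put $B_{\xi j}=(1+|\xi|)^{-k}e^{\mathrm i\xi\cdot z_j}$ and $\lambda=n^{1-2k/d}$. The matrix $AB=(v_l(z_j))$ is triangular. The Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities give
$$
\sigma^{2n}\le|\det AB|^2\le\det(AA^*)\det(B^*B)\le C^n\lambda^n\det(I+\lambda^{-1}B^*B).
$$
Restrict $B$ to finitely many rows, use $\det(I+\lambda^{-1}B^*B)=\det(I+\lambda^{-1}BB^*)$ and Hadamard's inequality, and pass to the limit. This yields
$$
\log\det(I+\lambda^{-1}B^*B)\le\sum_\xi\log\Big(1+\frac{n^{2k/d}}{(1+|\xi|)^{2k}}\Big)\le n\int_{\mathbb R^d}\log(1+|\eta|^{-2k})\,d\eta .
$$
The integral is finite because $2k>d$. Hence $\sigma^2\lesssim\lambda$. $\square$

## References

[1] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74, 2008.

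[3] K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

[4] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[5] H. Brezis and S. Wainger. A note on limiting cases of Sobolev embeddings and convolution inequalities. *Comm. Partial Differential Equations*, 5, 1980.

[6] I. Doron-Arad, I. Mehalel and E. Mossel. Online realizable regression and applications for ReLU networks. Preprint, 2026.

[7] V. Faber and J. Mycielski. Applications of learning theorems. *Fund. Inform.*, 15, 1991.

[8] J. Geneson, K. Singh and A. Wang. Online learning of smooth functions on $\mathbb R$. arXiv:2604.03525, 2026.

[9] J. Geneson and E. Zhou. Online learning of smooth functions. *Theoret. Comput. Sci.*, 979, 2023.

[10] L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.*, 36, 1972.

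[11] B. Jin and Ž. Kereta. On the convergence of stochastic gradient descent for linear inverse problems in Banach spaces. *SIAM J. Imaging Sci.*, 16, 2023.

[12] D. Kimber and P. M. Long. On-line learning of smooth functions of a single variable. *Theoret. Comput. Sci.*, 148, 1995.

[13] S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory*, 41, 1995.

[14] P. M. Long. Improved bounds about on-line learning of smooth functions of a single variable. *Theoret. Comput. Sci.*, 241, 2000.

[15] J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20, 1971.

[16] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[17] T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.*, 57, 2023.

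[18] W. Xie. Worst-case error bounds for online learning of smooth functions. Preprint, 2025.
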